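# Sparse Optimal Currents Need Not Be Coils: Endless Wires for Generic Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse optimal control of the time-harmonic eddy current equations. The control is a real divergence-free vector measure in a smooth non-conducting solid, its cost is the total variation, and the magnetic field is tracked at a positive distance. The solid lies in a homogeneous insulator and is not linked with the conductors or the observation region. Otherwise its shape and genus are arbitrary. One expects the optimal current to consist of closed wires. We prove that, for a dense $G_\delta$ set of targets, this fails for a set of sparsity parameters of positive Lebesgue measure in every interval $(0,\kappa_0)$. For each fixed parameter, it fails with positive probability under every nondegenerate Gaussian distribution of the target. In these cases the optimal current is unique. It is the average of a single wire that never closes, and it gives zero mass to every curve of finite length.

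**Keywords:** Eddy current equations; sparse optimal control; coil design; divergence-free measures; Sturmian sequences

**AMS Subject Classification:** 49K20, 35Q60, 49Q20, 37J51

## 1. Introduction

Tröltzsch and Valli [19] brought sparsity into the optimal control of Maxwell equations with a practical aim. Out of a region filled with wires, an $L^1$ cost should select those that matter and thereby design the coil. They proved that the measure of the set where the optimal current is nonzero tends to zero as the sparsity parameter $\kappa$ grows. This leaves open whether a sparse optimal current is a coil at all.

To pose this question, one has to let the optimization choose the wires. The controls are then divergence-free vector measures in a winding region $K$, and the cost is current times Euclidean wire length. We drop the Tikhonov term and the pointwise bounds of [19], which exclude thin wires, and we track the field away from $K$. As is usual for stranded windings, $K$ carries no eddy currents.

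The aim of this paper is to show that the answer is negative, and not only for exceptional data. Under Assumption 2.1, which allows $K$ to be a ball or a knotted solid of any genus, we prove the following (Theorem 3.1). For a Baire-generic target, every interval $(0,\kappa_0)$ contains a set of positive measure of parameters for which the optimal current is a single wire that never closes. Moreover, for small $\kappa$, every target is close to a set of positive Gaussian measure of targets with this property.

The wire winds around a closed curve on $\partial K$. On each turn it either stays on the boundary or makes a short dive into $K$. Optimality forces the dives to form a Sturmian sequence, which is periodic only if its frequency is rational. We show that this frequency is a nonconstant, locally Lipschitz function of the data. Hence it is irrational on a set of positive measure.

Sparse control of elliptic equations is studied in [7, 18], and sparse coil design is treated numerically in [11]. The structure theorems known to us are positive. With finitely many measurements, some solution is a finite sum of extreme points [5, 6]. In the plane, divergence-free measures are superpositions of loops [4], and a nondegeneracy condition yields finitely many of them [8]. In space, Smirnov [17] showed that non-closing elementary solenoids are needed in the decomposition. Our dual problem is a version of the isoflux problem of Román, Sandier and Serfaty [16], and it belongs to the theory of minimizing measures [3, 9, 14]. If the field in that problem can be chosen freely, individual non-closing maximizers are easily produced by Mañé's construction [13]. Here the field must be an adjoint state, and the phenomenon must survive perturbations of the target. Our ordering argument adapts the crossing lemma of Aubry and Le Daeron [1]. Sturmian ground states are familiar from lattice models such as [2].

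## 2. The model of electromagnetism

### 2.1. *Eddy current equations with wire currents*

Let $\Omega\subset\mathbb R^3$ be a bounded, simply connected Lipschitz domain. Let $\Omega_C\Subset\Omega$ be a Lipschitz conductor such that $\Omega_I=\Omega\setminus\operatorname{cl}\Omega_C$ is connected. The matrices $\mu$ in $\Omega$ and $\sigma$ in $\Omega_C$ are bounded, measurable, symmetric and uniformly positive definite, and $\omega\neq0$.

**Assumption 2.1** (Geometry) *In $\Omega_I$, $\mu$ is a scalar constant. The winding region $K$ is the closure of a bounded domain with connected $C^\infty$ boundary. The observation region $O\Subset\Omega_I$ is open and nonempty. There is a simply connected open set $U$ with $K\subset U\Subset\Omega_I\setminus\operatorname{cl}O$.*

In particular, $\Omega_I\setminus K$ is connected. Let $\mathcal M$ be the space of real vector measures $J$ supported in $K$ with $\operatorname{div}J=0$ in $\mathbb R^3$, normed by $\|J\|=|J|(K)$. A Lipschitz curve $\gamma$ defines a measure by $\langle[\gamma],A\rangle=\int A(\gamma)\cdot\gamma'$. We regard $\mathcal H=L^2(O;\mathbb C^3)$ as a real Hilbert space with inner product $(\cdot,\cdot)$.

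As in [19], the form
$$a[H,W]=\int_{\Omega_C}\sigma^{-1}\operatorname{curl}H\cdot\operatorname{curl}\overline W+i\omega\int_\Omega\mu H\cdot\overline W$$
is coercive on $\mathbf V=\{W\in H(\operatorname{curl};\Omega):\operatorname{curl}W=0\text{ in }\Omega_I\}$. For smooth $J\in\mathcal M$, the magnetic field is determined by $\operatorname{curl}H_J=J$ in $\Omega_I$ and $a[H_J,W]=0$ for all $W\in\mathbf V$.

Let $\mathcal NJ$ be the Newton potential of $J$. Fix $\chi_0\in C_0^\infty(\Omega_I\setminus\operatorname{cl}O)$ with $\chi_0=1$ on $U$, and put $F_J=\operatorname{curl}((1-\chi_0)\mathcal NJ)$. Then $H_J=\operatorname{curl}\mathcal NJ+H^r$, where $H^r\in\mathbf V$ solves
$$a[H^r,W]=-i\omega\int_\Omega\mu F_J\cdot\overline W\qquad\forall\,W\in\mathbf V.\tag{2.1}$$
These formulas define $H_J$ for every real vector distribution $J$ with compact support in $U$. If $\operatorname{div}J=0$, then $\operatorname{curl}H_J=J$ and $\operatorname{div}H_J=0$ in $\Omega_I$. We write $GJ=H_J|_O$.

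**Lemma 2.2** (Adjoint field) *For $p\in\mathcal H$ there is a real, harmonic, divergence-free field $A_p$ on $U$ with $(p,GJ)=\langle J,A_p\rangle$. The map $p\mapsto A_p$ is bounded into $C^k(K)$ for every $k$.*

*Proof.* Put $A_p(x)\cdot e=(p,G(e\delta_x))$. The map $x\mapsto G(e\delta_x)$ is smooth and harmonic on $U$. If $J=\nabla\delta_x$, then $F_J=-\operatorname{curl}(\chi_0\nabla f)$ with a smooth $f$. Thus $F_J$ vanishes on $O$, and the right-hand side of (2.1) is zero. Hence $GJ=0$, which means $\operatorname{div}A_p(x)=0$. □

### 2.2. *Two approximation results*

The first result follows from the usual duality proof of Runge's theorem.

**Lemma 2.3** *Let $X\subset K$ be compact with $\Omega_I\setminus X$ connected. Let $A$ and $\psi$ be smooth, and let $\operatorname{curl}A-\nabla\psi$ vanish to infinite order on $X$. For all $k$ and $\tau>0$, there are $p\in\mathcal H$ and a smooth $f$ such that all derivatives of order at most $k$ of $A-A_p-\nabla f$ are smaller than $\tau$ on $X$.*

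*Proof.* By the Hahn–Banach theorem, it suffices to show that $\langle J,A\rangle=0$ for every distribution $J$ supported in $X$ with $\operatorname{div}J=0$ and $GJ=0$. The field $H_J$ is harmonic in $\Omega_I\setminus X$ and vanishes on $O$. Hence its restriction $H$ to $\Omega_I$ is supported in $X$. Such a distribution annihilates functions that vanish to infinite order on $X$ [10, Thm. 2.3.3]. Therefore $\langle J,A\rangle=\langle H,\operatorname{curl}A\rangle=\langle H,\nabla\psi\rangle=0$. □

Let $\mathcal R$ be the closure of $G\mathcal M$. Lemma 2.3, applied to a field with constant nonzero curl, shows that $\mathcal R\ne\{0\}$.

**Lemma 2.4** *The vectors $m\,G[\Gamma]$, where $m>0$ and $\Gamma$ is the oriented boundary of a smooth closed disc in $\partial K$, are dense in $\mathcal R$.*

*Proof.* Define the continuous map $b:\partial K\to\mathcal R$ by $(p,b)=\operatorname{curl}A_p\cdot n$. By Stokes' theorem, $G[\partial D]=\int_Db$ and $\int_{\partial K}b=0$.

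We have $\operatorname{curl}A_p=\nabla\psi$ on $U$ with a harmonic $\psi$. If $(p,b)\equiv0$, then $\psi$ is constant on $K$, hence on $U$. So $A_p$ is a gradient and $p\perp\mathcal R$. Thus the vectors $\int fb$ with continuous $f$ are dense in $\mathcal R$.

After adding a constant, we have $0<f<m$ for some $m$. The function $f/m$ is a weak-$*$ limit of indicator functions of discs. To see this, take many small disjoint discs with the right local area fraction and join them along a tree by thin strips. □

## 3. The optimal control problem

### 3.1. *The sparse current problem and the main result*

For a target $H_d\in\mathcal H$ and $\kappa>0$, we consider
$$\min_{J\in\mathcal M}\ \tfrac12\|GJ-H_d\|^2+\kappa\|J\|.\tag{3.1}$$

**Definition 1** A current $J\in\mathcal M\setminus\{0\}$ is an *endless wire* if it has the following two properties.

- There is an injective unit-speed $C^1$ curve $\gamma:\mathbb R\to K$ such that $(2\tau)^{-1}[\gamma|_{[-\tau,\tau]}]\to J/\|J\|$ weakly-$*$ as $\tau\to\infty$.
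- $|J|(\Sigma)=0$ for every Borel set $\Sigma$ of finite one-dimensional Hausdorff measure.

By $\mathcal T_\kappa$ we denote the set of targets for which (3.1) has a unique solution and this solution is an endless wire.

An endless wire is singular with respect to every finite or countable combination of closed wires. A Gaussian measure on $\mathcal H$ is called nondegenerate if it has full support.

**Theorem 3.1** (Endless optimal wires) *Let Assumption 2.1 hold.*

(i) *For every nonempty open set $\mathcal B\subset\mathcal H$ and all sufficiently small $\kappa$, the set $\mathcal B\cap\mathcal T_\kappa$ contains a Borel set that has positive measure for every nondegenerate Gaussian measure. The set $\mathcal T_\kappa$ itself contains such a set for every $\kappa>0$.*

(ii) *For all $H_d$ in a dense $G_\delta$ subset of $\mathcal H$ and all $\kappa_0>0$, the set $\{\kappa\in(0,\kappa_0):H_d\in\mathcal T_\kappa\}$ contains a set of positive Lebesgue measure.*

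The proof is completed in Section 5.

### 3.2. *Optimality conditions and optimal wires*

For a smooth field $A$ on $K$, put $\|A\|_*=\max\{\langle J,A\rangle:J\in\mathcal M,\ \|J\|\le1\}$. We call $A$ *critical* if $\|A\|_*=1$.

**Lemma 3.2** (Optimality conditions) *Problem (3.1) has a solution. A current $J$ is optimal if and only if $p=(H_d-GJ)/\kappa$ satisfies*
$$\|A_p\|_*\le1,\qquad\langle J,A_p\rangle=\|J\|.\tag{3.2}$$
*For $\kappa=1$, both $p$ and $GJ$ are uniquely determined, $1$-Lipschitz functions of $H_d$. Moreover, $\mathcal T_\kappa=\kappa\mathcal T_1$.*

*Proof.* The map $G$ takes weakly-$*$ convergent sequences to norm convergent ones, so the direct method gives existence. Condition (3.2) says that $A_p$ is a subgradient of the norm at $J$. For two targets it implies $(p-\tilde p,GJ-G\tilde J)\ge0$, which gives the Lipschitz bounds. The last claim follows by scaling. □

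The next notions are taken from weak KAM theory [9].

**Definition 2** Let $A$ be critical. The *action* of a Lipschitz path in $K$ is $\mathcal A(\gamma)=\int(|\gamma'|-A(\gamma)\cdot\gamma')$. A *potential* is a function $u$ on $K$ whose increment along every path is at most the action. A *wire* of $(A,u)$ is a unit-speed curve $\mathbb R\to K$ for which equality holds on every interval.

We shall use two immediate consequences. If one or two arcs of wires are replaced by paths with the same initial points and the same end points, in any pairing, the total action does not decrease. If two wires meet, then the past of one followed by the future of the other is a wire.

**Lemma 3.3** *Let $A$ be critical.*

(a) *Potentials exist, and their Lipschitz constants are at most $C(1+\|A\|_\infty)$.*

(b) *If $\langle J,A\rangle=\|J\|$ and $u$ is a potential, then $J=\int[\gamma|_{[0,1]}]\,d\Pi(\gamma)$ for a finite measure $\Pi$ on the wires that is invariant under time shifts.*

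(c) *Wires are of class $C^{1,1/2}$, with a bound depending only on $K$ and $\|\operatorname{curl}A\|_\infty$.*

*Proof.* (a) Loops have nonnegative action. So the infimum of the action over paths from a fixed point to $x$ defines a potential $u(x)$. The Lipschitz bound is clear.

(b) This is a form of Smirnov's theorem [17]. Convolve $J$ and $|J|$ with a Gaussian of width $\tau$. The flow of $J_\tau/|J|_\tau$ preserves $|J|_\tau\,dx$ and so defines a shift-invariant measure on $1$-Lipschitz curves. These measures are tight. A limit $\Pi$ as $\tau\to0$ has mass $\|J\|$, is carried by curves in $K$, and represents $J$. Now
$$0=\|J\|-\langle J,A\rangle\ge\int\mathcal A(\gamma|_{[0,1]})\,d\Pi\ge\int\big(u(\gamma(1))-u(\gamma(0))\big)\,d\Pi=0.$$
Hence almost every curve is a wire.

(c) Compare an arc of small length $\tau$ with the segment joining its ends $x,x'$ in a chart that flattens the boundary. The segment has length at most $|x-x'|+C\tau^2$, and the enclosed flux is $O(\tau^2)$. Thus $\tau\le|x-x'|+C\tau^2$. This gives $\int|\gamma'-(x'-x)/\tau|^2\le C\tau^2$, and Campanato's criterion applies. □

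The following fact is not needed later, but it explains why our construction takes place at $\partial K$. It combines the ideas of Earnshaw's and Myers' theorems.

**Proposition 3.4** *Let $A_p$ be critical. An arc of a wire that lies in the interior of $K$ and in a ball of radius $R$ has length at most $\sqrt6\,\pi R$.*

*Proof.* Put $B=\operatorname{curl}A_p$ and $T=\gamma'$. Then $T'=B\times T$, and the second variation
$$\int|\xi'\times T|^2-(\nabla_\xi B)\cdot(\xi\times T)-B\cdot(\xi\times\xi')$$
is nonnegative. Insert $\xi=\phi e_i$, where $\phi$ vanishes at the ends and the orthonormal frame $(e_i)$ rotates with angular velocity $B-(B\cdot T)T$. In the sum over $i$, the middle terms cancel because $\operatorname{curl}B=0$. What remains is $\int\phi^2|T'|^2\le2\int\phi'^2$. With the origin at the centre of the ball,
$$\|\phi\|_2^2=-\int\phi\,\gamma\cdot(2\phi'T+\phi T')\le\sqrt6\,R\,\|\phi\|_2\|\phi'\|_2.$$
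Take for $\phi$ the first Dirichlet eigenfunction of the parameter interval. □

## 4. Fields with Sturmian wires

### 4.1. *Thin magnetostatic fields*

We identify vector fields with $1$-forms. A smooth field on $K$ is called *magnetostatic* if its curl is a gradient.

Let $\Gamma$ bound a smooth disc in $\partial K$, and let $\Lambda$ be its length. Near $\Gamma$ we use as coordinates the arclength $s\in\mathbb R/\Lambda\mathbb Z$, the signed geodesic distance $y$ from $\Gamma$ in $\partial K$, and the depth $z\ge0$. Put $q=(y,z)$. The metric satisfies
$$g_{zz}=1,\quad g_{sz}=g_{yz}=0,\quad g_{ss}=1+O(|q|),\quad g_{yy}=1+O(z),\quad g_{sy}=O(z).$$
Fix a small tube $N=\{|y|\le r_0,\ 0\le z\le r_0\}$ and a cutoff $0\le\chi(q)\le1$ that equals $1$ near $q=0$ and is supported in $|q|<r_0$.

**Lemma 4.1** *Let $\Phi$ be a rational function without poles in $\operatorname{Re}\zeta\ge0$ and with $\Phi(\infty)=0$. Let $\vartheta$ be $ds$ or $ds/|ds|$. Let $0<w\le\ell\le1$ and $|f^{(j)}(s)|\le C_j\ell^{-j}$. Then there is a smooth field $R$, with zero tangential trace on $N\cap\partial K$, such that*
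$$\chi f(s)\operatorname{Re}\Phi\big((z+iy)/w\big)\,\vartheta+R$$
*is magnetostatic and, for $j\le2$,*
$$\ell\|R\|_\infty\le Cw^{1/2},\qquad\ell\|\nabla R\|_\infty+\ell w^j\|\nabla^j\operatorname{curl}R\|_\infty\le Cw^{-1/16}.$$

*Proof.* By the Cauchy–Riemann equations, the curl of the first term is $\pm\nabla(\chi f\operatorname{Im}\Phi)+F$. Here $F$ comes from derivatives of $\chi$, $f$ and $\vartheta$, and from the $O(|q|)$ terms of the metric. Hence
$$|\nabla^jF|\le C\ell^{-1}w^{-j}(1+|q|/w)^{-1}.$$
It follows that $\ell\|F\|_{L^4}\le Cw^{1/2}$ and $\ell\|F\|_{C^{j,1/16}}\le Cw^{-j-1/16}$. Write $F=\nabla\psi+F_0$ with $F_0$ divergence-free and tangent to $\partial K$. By the $L^p$ and Schauder estimates for the Neumann problem, $F_0$ obeys the same two bounds.

Let $R_0=-\operatorname{curl}\mathcal N(F_01_K)$, so that $\operatorname{curl}R_0=-F_0$ in $K$. The standard estimates for volume potentials give $\|R_0\|_\infty\le C\|F_0\|_{L^4}$ and $\|R_0\|_{C^1(K)}\le C\|F_0\|_{C^{0,1/16}}$. The tangential trace of $R_0$ is closed because $F_0\cdot n=0$. So it has a primitive on a disc that contains $N\cap\partial K$ in its interior. Extend this primitive constantly along normals, cut it off, and subtract its gradient from $R_0$. □

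For $Q=(Y,Z)$ with $Z\ge0$, put $\zeta=Z+iY$ and
$$P(Q)=\operatorname{Re}\frac1{1+\zeta},\qquad T(Q)=\operatorname{Im}\Big(\frac{\zeta^2}{(1+\zeta)^2}-1\Big).$$
Then $1-P\ge Z/(1+Z)$, with equality only for $Y=0$. Also $|\nabla P|\le1$, $\nabla P(0)=(0,-1)$ and $\partial_YT(0,Z)=2Z/(1+Z)^3$.

Apply Lemma 4.1 to $\chi P(q/w_0)\,ds/|ds|$ with $\ell=1$ and a small $w_0$. Let $R_n$ be the inward normal component of $R$ on $\partial K$. Subtract from $R$ the gradient of $w_0\,\phi(z/w_0)R_n$, where $\phi$ has compact support, $\phi(0)=0$ and $\phi'(0)=1$. Afterwards $R=0$ on $N\cap\partial K$, $|R|\le Cw_0^{1/2}$ and $|\partial_zR|\le Cw_0^{-1/2}$. Thus $|R|\le Cw_0^{1/2}(1-P(q/w_0))$ on $N$. For small $w_0$, we obtain a magnetostatic field $A_*$ such that
$$|A_*|<1\ \text{ on }K\setminus\Gamma,\qquad A_*=ds\ \text{ on }\Gamma.\tag{4.1}$$
In particular, $A_*$ is critical.

From any field $A$ on $N$ we can subtract a gradient so that $A_z=0$ and $A_y|_{z=0}=0$. In this gauge, $A_y$ and $A_s(s,q)-A_s(s,0)$ are integrals of components of $dA$ along coordinate segments. We put
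$$L_A(s,q,v)=|(1,v)|_g-1-\big(A_s(s,q)-A_s(s,0)\big)-A_y(s,q)\,v_y.$$
The action of a graph $q(s)$ is $\int L_A(s,q,q')\,ds$, up to boundary terms and the integral of a function of $s$. For $L_*=L_{A_*}$ we have
$$L_*|_{z=0}=\sqrt{g_{ss}+|v|^2}-\frac{\sqrt{g_{ss}}}{1+y^2/w_0^2},\qquad\varphi(s):=\partial_zL_*(s,0,0)=w_0^{-1}+O(w_0^{-1/16}).$$
We fix $w_0$ so small that also $\varphi>0$, and put $\varphi_0=\varphi(0)$. Near $q=v=0$,
$$L_*=\big(1+O(|q|+|v|)\big)\big(\tfrac12|v|^2+y^2/w_0^2+\varphi(s)z\big).\tag{4.2}$$

### 4.2. *A model problem with two solutions*

Let $I=[-4,4]$. Let $\rho,\tilde\rho\ge0$ be smooth functions of integral one, supported in $[-S_*,S_*]$ and in $[\frac12,1]$, respectively. For $Q=(Y,Z)\in H^1(I)^2$ with $Z\ge0$, define
$$\mathcal E_t(Q)=\int_I\tfrac12|Q'|^2+(1+\tilde\rho-\rho)Z+t\rho\,\big(1-P(Q/\nu)\big)\,dS.$$

**Lemma 4.2** *If $S_*$ and $\nu$ are small, there is $t_0>\frac1{30}>\nu$ with the following properties. We have $\mathcal E_{t_0}\ge0$, with exactly two zeros $Q^0=(0,Z^0)=0$ and $Q^1=(0,Z^1)$. Every minimizing sequence has a subsequence converging uniformly to one of them. Moreover, $Z^1\ge\frac1{60}$ for $|S|\le S_*$ and $Z^1=0$ for $|S|\ge2$. With $k_e=2t_0\rho\nu/(\nu+Z^e)^3$, $e=0,1$, we have*
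$$\int_Ik_1\xi^2\le\tfrac12\int_I\xi'^2\qquad\forall\,\xi\in H_0^1(I).\tag{4.3}$$

*Proof.* First let $Y=0$, so that the last term of the integrand is $t\rho Z/(\nu+Z)$. For $Z=\frac12(\frac12-|S|)_+^2$, the integral of the other terms tends to $-\frac1{24}$ as $S_*\to0$. So $\mathcal E_{1/30}$ takes a negative value.

Suppose that $t\ge\frac1{30}$, $Z\ne0$ and $\mathcal E_t(0,Z)\le0$. Then
$$\int_I\big(\tfrac12Z'^2+Z\big)\le\max Z\le\tfrac18\int_IZ+\sqrt8\,\|Z'\|_2,$$
so $\|Z\|_{H^1}$ is bounded by an absolute constant. Also $Z>t-\nu$ somewhere on $[-S_*,S_*]$. Hence $t$ is bounded, and for small $S_*$ and $\nu$ the function $Z$ lies in the convex set
$$\mathcal C=\{Z\ge0:\ Z\ge\tfrac1{60}\text{ on }[-S_*,S_*]\}.$$
The minimum of $\mathcal E_t(0,\cdot)$ on $\mathcal C$ is continuous and increasing in $t$. Let $t_0$ be its zero. Then $\mathcal E_{t_0}(0,\cdot)\ge0$.

A zero $Z\in\mathcal C$ solves a one-dimensional obstacle problem. Thus $Z\in C^{1,1}$, $Z'(\pm4)=0$, $Z''\ge-\rho$, and $Z''\ge1-\rho$ where $Z>0$. It follows that $|Z'|\le1$ and that $Z$ is nonincreasing on $[S_*,4]$. If $Z(2)>0$, then $Z'(S_*)\le S_*-2<-1$, which is impossible. So $Z=0$ for $S\ge2$, and likewise for $S\le-2$.

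On $\mathcal C$ we have $\int2t_0\rho\nu/(\nu+Z)^3\le C\nu$. For small $\nu$, this gives (4.3) and strict convexity on $\mathcal C\cap H_0^1$. Hence the zero in $\mathcal C$ is unique. Finally,
$$\mathcal E_t(Y,Z)-\mathcal E_t(0,Z)=\int_I\tfrac12Y'^2+\frac{t\rho\nu Y^2}{(\nu+Z)((\nu+Z)^2+Y^2)}.$$
Along a minimizing sequence, $Z$ is bounded in $H^1$, and this identity forces $Y\to0$. Lower semicontinuity finishes the proof. □

We fix these data. Choose a smooth $Y^*$ that equals $-1$ for $S\le-S_*$ and $2$ for $S\ge S_*$. Since $Z^1$ is smooth and positive near $[-S_*,S_*]$, there is a smooth $\eta$ supported in this interval such that
$$(Y^*)''=k_1Y^*+\eta\,\partial_YT(Q^1).\tag{4.4}$$

### 4.3. *The shape of the wires*

For small $\ell>0$, put
$$r=\varphi_0\ell^2,\quad M=\ell^{-2/3},\quad\varepsilon=\ell^{1/8},\quad\delta=\ell^{1/16},\qquad S=s/\ell,\quad Q=q/r,$$
$$V_t(S,Q)=-(\tilde\rho-\rho)\,MP(Q/M)-t\rho\,P(Q/\nu)+\varepsilon\eta\,T(Q).$$
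Apply Lemma 4.1 to the three terms of $-\varphi_0r\chi V_t\,ds$, with $w=Mr$, $\nu r$ and $r$. In each case the amplitude is at most $Cw\le C\ell^{4/3}$. We obtain magnetostatic fields
$$A^t=A_*-\varphi_0r\chi V_t\,ds+R_t,\qquad r^j\|\nabla^j\operatorname{curl}R_t\|_\infty\le C\ell^{1/4}\quad(j\le2).$$
They depend affinely on $t$ and have bounded curl. They tend uniformly to $A_*$ as $\ell\to0$.

**Definition 3** By $\mathcal U$ we denote the set of smooth fields $\lambda A^t+E+\nabla f$ with $\frac12<\lambda<2$, $|t-t_0|\le\delta$ and $\|E\|_{C^3(K)}<\ell^2$. It is open in the $C^3$ topology.

We lift $s$ to $\mathbb R$. *Turn* $n$ is the interval $-\Lambda/2\le s-n\Lambda<\Lambda/2$. *Window* $n$ is $|s-n\Lambda|\le4\ell$, and its *core* is $|s-n\Lambda|<3\ell$. *Gap* $n$ is the interval between windows $n$ and $n+1$. For a graph $q$, we put $Q_n(S)=(Y_n,Z_n)(S)=q(n\Lambda+\ell S)/r$.

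In the rest of this section, $\ell$ is sufficiently small and constants do not depend on it. Limits refer to $\ell\to0$. They are uniform in the field, the potential, the wire and $n$.

For $A\in\mathcal U$ and small $q$,
$$L_A=L_*+\lambda\varphi_0r\big(V_t(S,Q)-V_t(S,0)\big)+L_1+L_2.\tag{4.5}$$
The term $L_1$ comes from $(\lambda-1)A_*+E$. It vanishes at $q=0$, and its $(q,v)$-derivatives up to order two are $O(\lambda')$, where $\lambda'=|\lambda-1|+\ell^2$. The term $L_2$ comes from $\lambda R_t$. It is affine in $v$, vanishes at $z=0$, and satisfies $|\partial_zL_2|\le C\ell^{1/4}$. For $z\le Cr$ and $j\le2$, we also have $|\partial_q^jL_2|+|\partial_q^j\partial_vL_2|\le Cr^{1-j}\ell^{1/4}$.

We shall use the following hole-filling argument. Let $0\le B_0\le B_1\le\dots$ and $B_i\le C(i+1)$. Then, with constants $C'$ and $\theta<1$ depending only on $C$,
$$B_i\le C(B_{i+1}-B_i)+C(i+1)\tau\ \text{ for all }i\le k\quad\Longrightarrow\quad B_1\le C'(\theta^k+\tau).\tag{4.6}$$
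This follows by iterating $B_i\le\frac C{1+C}B_{i+1}+(i+1)\tau$.

**Lemma 4.3** *Let $A\in\mathcal U$ be critical. Every wire is a graph $q(s)$, $s\in\mathbb R$, with $|q|+|q'|=O(\ell^{3/4})$. It has an* itinerary *$(e_n)\in\{0,1\}^{\mathbb Z}$ such that:*

(a) *$Q_n-Q^{e_n}\to0$ uniformly;*

(b) *$z=0$ outside the cores of the windows with $e_n=1$;*

(c) *$Y_n/\varepsilon-e_nY^*\to0$ in $H^1(I)$;*

(d) *all $e_n$ equal $0$ if $t=t_0+\delta$, and all equal $1$ if $t=t_0-\delta$.*

We call a window with $e_n=1$ a *dive*.

*Proof.* (i) *Localization.* We may omit $\nabla f$. Since $A$ and $A_*$ are critical, $\lambda\to1$ and $A\to A_*$ uniformly. By Lemma 3.3, any sequence of wires and normalized potentials has a subsequence converging to a wire $\gamma$ and a potential $u$ of $A_*$. The wires converge locally in $C^1$.

The function $u$ is constant on $\Gamma$, because arcs of $\Gamma$ have zero action. The action of $\gamma$ is bounded, so by (4.1) $\gamma$ approaches $\Gamma$ along sequences of times tending to $\pm\infty$. Hence its total action is zero, and $\gamma$ runs along $\Gamma$ in the positive direction. Since time shifts of wires are wires, all wires are graphs with $\sup(|q|+|q'|)\to0$.

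(ii) *Energy bounds.* Let $D_n$ be the integral of $|q'|^2+y^2+z$ over turn $n$, and let $D_n^\circ$ be the part outside the window. Let $F$ be the compactly supported primitive of $\tilde\rho-\rho$. Then
$$\int_I(\tilde\rho-\rho)M\big(1-P(Q/M)\big)=\int_IF\,\nabla P(Q/M)\cdot Q',\tag{4.7}$$
and this is at least $-C\|Q'\|_2$. With (4.2), (4.5) and Young's inequality, we get
$$\int_{\text{turn }n}L_A\ge cD_n-C\ell^3-C\lambda'^2.\tag{4.8}$$
The loop $\Gamma$ has action $(1-\lambda)\Lambda+O(\ell^2)\ge0$. The action of a wire is bounded, so the average over $n$ of the left-hand side of (4.8) equals $-\mathcal A(\Gamma)$. Thus $0\le\mathcal A(\Gamma)\le C\ell^3+C\lambda'^2$. Since $\lambda'\to0$, this gives $\lambda'=O(\ell^2)$.

Replace $q$ by $0$ on the turns $|n|\le i$, using a cutoff on the two adjacent quarter turns. Minimality yields
$$\sum_{|n|\le i}\int_{\text{turn }n}L_A\le C\big(D^\circ_{i+1}+D^\circ_{-i-1}+\ell^4\big).\tag{4.9}$$
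By (4.8) and (4.6) with $k\to\infty$, we obtain $D_0\le C\ell^3$, and likewise $D_n\le C\ell^3$ for all $n$. Hence $|q|\le C\ell^{3/2}$, and Lemma 3.3(c) gives $\sup|q'|^4\le C\ell^3$.

Moreover, $\|Q_n'\|_2$ and $Z_n$ are bounded, and $Q_n/M\to0$. So (4.7) equals $\int(\tilde\rho-\rho)Z_n+o(1)$, and (4.8) improves to
$$\int_{\text{turn }n}L_A\ge\varphi_0^2\ell^3\mathcal E_{t_0}(Q_n)+cD_n^\circ-o(\ell^3).$$
Using (4.9) and (4.6) again, we find $\mathcal E_{t_0}(Q_n)\to0$. Lemma 4.2 now gives (a).

(iii) *Contact with the boundary.* Remove from $\mathbb R$ the parts $|S|<2$ of all dives. On the remaining set, $\partial_zL_A\ge c>0$ for small slopes and for all depths between $0$ and $z(s)$. Indeed, in a window with $e_n=0$ this derivative is $\varphi_0(1+\tilde\rho-\rho+t_0\rho/\nu)+o(1)$. Elsewhere it is $\varphi(s)+o(1)$.

Where $z>0$ in this set, the Euler equation gives $(z'/|(1,q')|_g)'\ge c$. So if $z>0$ on an interval of length $\ell$, then $z$ reaches a height $c'\ell^2$ there. By (a), $z$ therefore has zeros in both parts of $2\le|S|\le3$, in every window. Between two zeros in the same component of the remaining set, replacing $z$ by $0$ lowers the action unless $z\equiv0$ there. This proves (b).

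(iv) *Lateral displacement.* We have $\partial_yL_*=O(|q|+|v|^2)$ and $\partial_{v_y}L_A=(1+o(1))v_y+O(z)$. On a gap, comparison with the affine interpolant gives $\|y\|_{H^1}=O(\ell^2)$. The Euler equation then gives $y'=O(\ell^2)$ uniformly on the gap.

In a window, the Euler equation for $y$ becomes
$$\pi'=\frac{2\lambda t\rho\nu(\nu+Z_n)}{((\nu+Z_n)^2+Y_n^2)^2}\,Y_n+\lambda\varepsilon\eta\,\partial_YT(Q_n)+O(\ell^{1/4}),$$
where $\pi=(1+o(1))Y_n'+O(\ell)$ is the rescaled momentum and $\pi(\pm4)=O(\ell)$. The coefficient of $Y_n$ is $k_{e_n}+o(1)$, so this Neumann problem is uniformly coercive. Divide by $\varepsilon$ and let $\ell\to0$. The limit problem has the solution $0$ if $e_n=0$. By (4.4), it has the solution $Y^*$ if $e_n=1$. This proves (c).

(v) *The extreme values of $t$.* By (c) and (4.5), the integral of $L_A$ over window $n$ is $\varphi_0^2\ell^3(\mathcal E_t(0,Z_n)+O(\varepsilon))$. The same formula holds when $Z_n$ is replaced by $0$ or by $Z^1$, which is admissible by (b). If $t=t_0+\delta$ and $e_n=1$, then $\mathcal E_t(0,Z_n)\ge c\delta$, and the first replacement lowers the action. If $t=t_0-\delta$ and $e_n=0$, the second one does, since $\mathcal E_t(Q^1)\le-c\delta$. Here we used $\varepsilon=\delta^2$. □

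### 4.4. *Order and stability of the wires*

Consider $L_A/(\varphi_0r)$ as a function of $(Q,Q')$, at points where $Q-Q^e(S)=o(1)$ and $q'=o(1)$. By (4.5), its Hessian converges uniformly to the integrand of
$$\mathcal Q_e(\xi)=\int_I|\xi'|^2+k_e(\xi_Y^2-\xi_Z^2).\tag{4.10}$$
The form $\mathcal Q_0$ is coercive on $H^1\times\{0\}$. By (4.3), $\mathcal Q_1$ is coercive on $H^1\times H^1_0$. On the gaps, for $z=0$, the Hessian of $L_A$ in $(y,y')$ tends to $\operatorname{diag}(2/w_0^2,1)$.

**Lemma 4.4** (No crossing) *Fix a critical $A\in\mathcal U$ and a potential. Two wires with $q(s)=\tilde q(s)$ for one $s$ coincide. There is no word $x$, possibly empty, such that both $0x0$ and $1x1$ occur in itineraries of wires.*

*Proof.* Suppose first that two wires dive in window $n$, and that $Y_n=\tilde Y_n$ at some $S_0\in[-3,3]$. We show that they coincide in this window. Write them as $\bar Q\pm\xi$. Let $f$ minimize $\mathcal Q_1(f,0)$ subject to $f(\pm4)=|\xi_Y(\pm4)|$.

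The two paths $\bar Q\pm(f,0)$ have the same initial and end points as the two wires, possibly in the other pairing. Taking second differences of the action at $\bar Q$, we obtain
$$\mathcal Q_1(\xi)\le(1+o(1))\,\mathcal Q_1(f,0).$$
By the maximum principle, $f(S_0)\ge c(f(-4)+f(4))$. Since $\xi_Y(S_0)=0$, it follows that
$$\mathcal Q_1(\xi)\ge\mathcal Q_1(|\xi_Y|,0)=\mathcal Q_1(f,0)+\mathcal Q_1(|\xi_Y|-f,0)\ge(1+c')\,\mathcal Q_1(f,0).$$
Hence $f=0$ and $\xi=0$.

Suppose next that $y=\tilde y$ at a point of an interval on which $z=\tilde z=0$. The concatenation at this point is a wire, hence of class $C^1$. So $y'=\tilde y'$ there, and the Euler equation gives $y=\tilde y$ on the interval.

These two facts have the following consequence. Let the itineraries agree for $j<n<k$, and let $y=\tilde y$ somewhere between the end of window $j$ and the beginning of window $k$. Then $q=\tilde q$ on this whole stretch.

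If $0x0$ and $1x1$ both occur, shift the two wires $q$ and $\tilde q$ so that these words are aligned. By Lemma 4.3(c), $\tilde y-y$ is positive at the end of the first window and negative at the beginning of the last. This contradicts the preceding paragraph.

Finally, by Lemma 4.3(c), the position at either end of a window determines $e_n$. By induction, two wires that agree on a half-line therefore coincide. If two wires meet, apply this to their concatenation and each of them. □

For wires $q,\tilde q$ of critical fields $A,\tilde A\in\mathcal U$, put
$$b_n=\|q-\tilde q\|^2_{H^1(\text{gap }n)},\qquad b_n'=\ell^3\|Q_n-\tilde Q_n\|^2_{H^1(I)},\qquad\Delta=\|\operatorname{curl}(A-\tilde A)\|_\infty.$$

**Lemma 4.5** (Stability) *There is $\theta<1$ with the following properties.*

(a) *If the itineraries agree for $|n|\le k$, then $\|q-\tilde q\|_{H^1(\text{turn }0)}\le C(\theta^k+\Delta)$.*

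(b) *If $A=\tilde A$ and the itineraries agree for all $n>j$, then $b_n+b_n'\le C\theta^{n-j}b_j$ for $n>j$. The analogous statement holds in the backward direction.*

*Proof.* Suppose that the itineraries agree for $j<n\le k$. Let $\chi_1$ equal $1$ from window $j+1$ through window $k$, and let it fall linearly to $0$ across gaps $j$ and $k$. Compare $q$ with $q+\frac12\chi_1(\tilde q-q)$ and $\tilde q$ with $\tilde q-\frac12\chi_1(\tilde q-q)$.

By Stokes' theorem, replacing $\tilde A$ by $A$ in the second comparison causes an error of at most $C\Delta\int\chi_1|q-\tilde q|$. Add the two inequalities and use the coercivity stated after (4.10). With Young's inequality, we get
$$\sum_{j<n<k}b_n+\sum_{j<n\le k}b_n'\le C\big(b_j+b_k+(k-j)\Delta^2\big).$$
Part (a) follows from (4.6). In (b), part (a) gives $b_k\to0$. Hence $\sum_{n>i}(b_n+b_n')\le Cb_i$ for all $i\ge j$, which implies geometric decay. □

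**Theorem 4.6** (Sturmian structure) *For every critical $A\in\mathcal U$ there is a* slope *$\alpha\in[0,1]$ with the following property. The currents with $\langle J,A\rangle=\|J\|$ are the nonnegative multiples of*
$$J_A=\int_0^1[q_x|_{\text{turn }0}]\,dx,$$
*where, for almost every $x$, $q_x$ is the unique wire with itinerary $e_n=\lfloor x+(n+1)\alpha\rfloor-\lfloor x+n\alpha\rfloor$. If $\alpha$ is rational, $J_A$ is carried by one simple closed curve. If $\alpha$ is irrational, $J_A$ is an endless wire.*

*Proof.* Fix a potential, and consider the set of all finite words occurring in itineraries. We use the following fact [12, Prop. 2.1.3]. If a set of binary words is closed under taking factors and contains no pair $0x0$, $1x1$, then the sums of any two of its words of equal length differ by at most one. By Lemma 4.4 and subadditivity, there is thus an $\alpha$ such that all itineraries satisfy
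$$|e_j+\dots+e_{j+n-1}-n\alpha|\le1.\tag{4.11}$$

Every shift-invariant probability on these itineraries is the stated law. This is classical [15], and we recall the reason. Let $\Sigma_0=0$ and $\Sigma_{n+1}-\Sigma_n=e_n$, and put $x=\sup_n(\Sigma_n-n\alpha)$. Then $x+n\alpha-1\le\Sigma_n\le x+n\alpha$, and the shift rotates $x$ by $\alpha$ modulo $1$.

- If $\alpha$ is irrational, then $x$ is uniformly distributed, and $\Sigma_n=\lfloor x+n\alpha\rfloor$ almost surely.
- If $\alpha=i/k$ in lowest terms, then sums of $k$ consecutive letters have mean $i$ and differ by at most one. So they equal $i$ almost surely. The sequence $\Sigma_n-n\alpha$ is then $k$-periodic with distinct residues modulo $1$. The same formula follows, with $x$ uniform on $\{0,\frac1k,\dots,\frac{k-1}k\}$, which gives the stated law.

Now let $J\neq0$ and $\langle J,A\rangle=\|J\|$. Such a current exists because $A$ is critical. Pass from the measure $\Pi$ of Lemma 3.3(b) to the cross-section $s=-\Lambda/2$. This writes $J$ as a multiple of the average of $[q|_{\text{turn }0}]$ with respect to a probability on wires that is invariant under shifts by $\Lambda$. By Lemma 4.5(a), the itinerary determines the wire. So $J$ is a multiple of $J_A$.

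For rational $\alpha$, the $q_x$ are the shifts of one periodic wire, which is simple by Lemma 4.4. For irrational $\alpha$, distinct $x$ give distinct itineraries, hence disjoint arcs $q_x|_{\text{turn }0}$. A set of finite length meets only countably many of them in positive length, so it is $|J_A|$-null.

In this case no itinerary is periodic, so every wire $\gamma$ is injective by Lemma 4.4. Any limit $J$ of $(2\tau)^{-1}[\gamma|_{[-\tau,\tau]}]$ belongs to $\mathcal M$ and satisfies $\|J\|\le1=\langle J,A\rangle$. Hence it equals $J_A/\|J_A\|$. □

## 5. Dependence on the target and on the sparsity parameter

### 5.1. *Lipschitz continuity of the slope*

By scaling, we work with $\kappa=1$ and the target $h=H_d/\kappa$. Let $p(h)$ and $GJ(h)$ be as in Lemma 3.2, and put
$$\mathcal W=\{h\in\mathcal H:\ GJ(h)\ne0,\ A_{p(h)}\in\mathcal U\}.$$
This set is open. For $h\in\mathcal W$, the field $A_{p(h)}$ is critical, and we denote its slope by $\alpha(h)$. By Theorem 4.6 and the uniqueness of $GJ$, the optimal current is unique. If $\alpha(h)$ is irrational, then $h\in\mathcal T_1$.

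For $p\perp\mathcal R$, the field $A_p$ is a gradient on $K$. Hence $\mathcal W$ and $\alpha$ are invariant under translations by $\mathcal R^\perp$.

**Lemma 5.1** *The function $\alpha$ is locally Lipschitz on $\mathcal W$.*

*Proof.* Here $\ell$ is fixed. All wires lie in the compact set
$$X=N\setminus\{|S|<S_*,\ 0<Z<\tfrac1{120}\}.$$
So do the coordinate segments between two wires over a turn on which their itineraries agree. The set $\Omega_I\setminus X$ is connected, because the removed slot opens on the sides of $N$.

Let $\phi(Z)$ be smooth, equal to $0$ near $0$ and to $1$ for $Z\ge\frac1{120}$. Put $\vartheta_0=ds/\Lambda$ and $\vartheta_1=\rho(S)\phi(Z)\,dS$, cut off away from $N$. Their differentials vanish to infinite order on $X$, and $\langle J_A,\vartheta_0\rangle=1$, $\langle J_A,\vartheta_1\rangle=\alpha$. By Lemma 2.3, we can write $\vartheta_i=A_{p_i}+\nabla f_i+E_i$ with $|E_i|+|\nabla E_i|<\tau$ on $X$. Put $\beta_i=\langle J_A,E_i\rangle=O(\tau)$. Then
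$$\frac{\alpha-\beta_1}{1-\beta_0}=\frac{(p_1,GJ(h))}{(p_0,GJ(h))},\tag{5.1}$$
and the right-hand side is locally Lipschitz in $h$.

For two targets $h,\tilde h$, compare the wires with the same $x$. The set of $x$ for which their itineraries differ at some $|n|\le k$ has measure at most $C(k+1)^2|\alpha-\tilde\alpha|$. Outside this set, the integrals of $E_i$ over turn $0$ differ by at most $C\tau(\theta^k+\Delta)$, by Lemma 4.5(a). They always differ by at most $C\tau$. Summation over $k$ gives
$$|\beta_i-\tilde\beta_i|\le C\tau\big(|\alpha-\tilde\alpha|+\|h-\tilde h\|\big),$$
with $C$ independent of $\tau$. Solve (5.1) for $\alpha$, and choose $\tau$ so small that the term $C\tau|\alpha-\tilde\alpha|$ can be absorbed. □

### 5.2. *Variation of the target*

By Lemma 2.3 with $X=K$, the fields $A^{t_0\pm\delta}$ can be approximated, up to gradients, by adjoint fields within $\ell^2/2$ in $C^3$. Interpolate linearly and divide by $\|\cdot\|_*$, which is close to $1$. This gives a continuous path $p_t$, $|t-t_0|\le\delta$, such that $A_{p_t}\in\mathcal U$ is critical. By Lemma 4.3(d), the slope is $1$ at $t_0-\delta$ and $0$ at $t_0+\delta$.

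Put $v_t=GJ_A/\|J_A\|$ with $A=A_{p_t}$. Since the normalized maximizing current is unique, $v_t$ is continuous in $t$. By Lemma 4.3, $v_t$ tends to $v_*=G[\Gamma]/\Lambda$ as $\ell\to0$, uniformly in $t$. By (3.2),
$$h=p_t+mv_t\in\mathcal W\quad\text{and}\quad p(h)=p_t\qquad\text{for all }m>0.\tag{5.2}$$

*Proof of Theorem 3.1(i).* By Lemma 2.4, there are $\Gamma$, $m_0>0$ and $H^\perp\in\mathcal R^\perp$ with $H^\perp+m_0v_*\in\mathcal B$. Fix $w_0$, and then fix $\ell$ so small that $H^\perp+m_0v_t\in\mathcal B$ for all $t$. For all small $\kappa$, the path
$$t\mapsto H^\perp+m_0v_t+\kappa p_t\tag{5.3}$$
lies in $\mathcal B\cap\kappa\mathcal W$, and the slope changes along it from $1$ to $0$. So there is an open ball in $\mathcal B\cap\kappa\mathcal W$ on which $H\mapsto\alpha(H/\kappa)$ is Lipschitz and not constant. Let $\mathcal S\subset\mathcal T_\kappa$ be the Borel subset of this ball on which the slope is irrational.

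Take a nondegenerate Gaussian measure. Its Cameron–Martin space is dense. So it contains a vector $H'$ such that, for all $H$ in some nonempty open set, $H$ and $H+H'$ lie in the ball and have different slopes. Lipschitz functions on an interval map null sets to null sets. Hence, for these $H$, the set $\{\tau\in[0,1]:H+\tau H'\in\mathcal S\}$ has positive Lebesgue measure.

If $\mathcal S$ were a null set, then so would be every $\mathcal S-\tau H'$, by the Cameron–Martin theorem. This contradicts Fubini's theorem. The statement for all $\kappa$ follows from $\mathcal T_\kappa=\kappa\mathcal T_1$. □

### 5.3. *Variation of the sparsity parameter*

Changing $\kappa$ moves $h$ along a ray. It remains to show that the slope changes in this direction. For $v_*\ne0$, define on $\Gamma$
$$\beta(s)=\partial_y\sqrt{g_{ss}}-\|v_*\|^{-2}\,(dA_{v_*})(\partial_y,\partial_s).$$
Up to its sign, the first term is the geodesic curvature of $\Gamma$. A $C^1$-small change of $\Gamma$ makes it arbitrarily large at $s=0$, while the second term stays bounded. So the curves with $v_*\ne0$ and $\beta(0)\neq0$ suffice in Lemma 2.4.

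Let $\bar t$ be the smallest number such that the slope of $A_{p_t}$ vanishes on $[\bar t,t_0+\delta]$. Put $\bar p=p_{\bar t}$ and $\bar v=v_{\bar t}$.

**Lemma 5.2** *Let $v_*\ne0$ and $\beta(0)\ne0$. Let $w_0$, and then $\ell$, be sufficiently small. For all $m>0$ outside a discrete set, the function $\tau\mapsto\alpha\big((1+\tau)(\bar p+m\bar v)\big)$ is not constant on any neighbourhood of $0$.*

*Proof.* (i) *A wire with one dive.* Let $\bar\gamma\subset\partial K$ be the closed wire of $A_{\bar p}$. There are $t_j\uparrow\bar t$ with positive slopes, and these slopes tend to $0$. Choose wires of $A_{p_{t_j}}$ with $e_0=1$. A subsequence converges, together with its potentials, to a wire $\gamma^\sharp$ of $A_{\bar p}$. By (4.11), $\gamma^\sharp$ dives exactly once. By Lemma 4.5, it approaches $\bar\gamma$ exponentially in both directions.

Follow $\gamma^\sharp$ over the turns $|n|\le k$ and close it by a short segment. The resulting loop $\gamma_k$ has action $O(\theta^k)$ for $A_{\bar p}$. For every smooth field $E$,
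$$\int_{\gamma_k}E=(2k+1)\int_{\bar\gamma}E+\Theta(E)+O(\theta^k\|dE\|_\infty),\tag{5.4}$$
where $\Theta(E)$ is the flux of $dE$ through the infinite ruled strip between $\bar\gamma$ and $\gamma^\sharp$.

(ii) *Motion at slope zero.* Consider the quotient of $\int A_p$ by the length, on $\Lambda$-periodic graphs in $\partial K$. For $p=\bar p$, it has a maximum at $\bar\gamma$, which is nondegenerate by the coercivity stated after (4.10). By the implicit function theorem, there is a unique $C^2$-nearby critical curve for $p$ near $\bar p$, and it depends smoothly on $p$.

Let $F(p)$ be the critical value. Then $F$ is positively homogeneous of degree one and $\nabla F(\bar p)=\bar v$. Its Hessian $D$ at $\bar p$ satisfies $D\bar p=0$. It is positive semidefinite, because the quotient is linear in $p$ and the critical curve is a nondegenerate maximum.

Suppose that the slope vanishes at $(1+\tau)(\bar p+m\bar v)$ for all small $|\tau|$. Let $p^\tau$ be the corresponding vector $p$, and let $m^\tau$ be the mass of the optimal current. By Lemma 3.2, they differ from $\bar p$ and $m$ by $O(\tau)$. By Lemma 4.5 and the Euler equation, the optimal closed wire is $C^2$-close to $\bar\gamma$. Hence
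$$(1+\tau)(\bar p+m\bar v)=p^\tau+m^\tau\nabla F(p^\tau),\qquad F(p^\tau)=1.$$
We linearize these equations and use $(\bar p,\bar v)=1$. This gives $p^\tau=\bar p+\tau\dot p_m+O(\tau^2)$, where
$$\dot p_m=\bar p-\frac{(\mathrm{Id}+mD)^{-1}\bar v}{\big(\bar v,(\mathrm{Id}+mD)^{-1}\bar v\big)},\qquad(\dot p_m,\bar v)=0.$$
By (5.4), the action of $\gamma_k$ for the critical field $A_{p^\tau}$ is
$$-\tau\,\Theta(A_{\dot p_m})+O(\theta^k+k\tau^2).$$
It is nonnegative for both signs of $\tau$. Taking $k\approx|\tau|^{-1/2}$, we conclude that $\Theta(A_{\dot p_m})=0$.

The function $m\mapsto\Theta(A_{\dot p_m})$ is real analytic on $[0,\infty)$. It therefore suffices to show that it does not vanish at $m=0$.

(iii) *The flux at $m=0$.* Here the field is $E=A_{\bar p}-A_{\bar v}/\|\bar v\|^2$. As $\ell\to0$, $dE$ stays bounded. On the part of the strip over the gaps, $dE(\partial_y,\partial_s)$ tends to $\beta$.

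On each gap, $\xi=(y^\sharp-\bar y)/(\varepsilon r)$ solves a linear equation in divergence form whose coefficients tend to those of $\xi''=2\xi/w_0^2$. Its boundary values are given by Lemma 4.3(c). Put
$$j(s)=\frac{\sinh(\sqrt2(\Lambda-s)/w_0)}{\sinh(\sqrt2\Lambda/w_0)}.$$
Then $\xi$ tends to $2j(s)$ on gap $0$, to $-j(-s)$ on gap $-1$, and to $0$ in $H^1$ on gaps $1$ and $-2$. By Lemma 4.5(b), the area of the strip beyond these gaps is $o(\varepsilon r)$. The three windows between them contribute $O(\ell^3)=o(\varepsilon r)$. Therefore
$$\lim_{\ell\to0}\frac{\Theta(E)}{\varepsilon r}=\int_0^\Lambda\beta(s)\big(2j(s)-j(\Lambda-s)\big)\,ds.$$
The function $\beta$ does not depend on $w_0$. As $w_0\to0$, the right-hand side is asymptotic to $w_0\beta(0)/\sqrt2\ne0$. □

*Proof of Theorem 3.1(ii).* Let $\mathcal G_k$ be the set of targets $H_d$ with the following property. For one of the sets $\mathcal W$ and some $0<\kappa_1<\kappa_2<1/k$, we have $H_d/\kappa\in\mathcal W$ for all $\kappa\in[\kappa_1,\kappa_2]$, and $\alpha(H_d/\kappa_1)\ne\alpha(H_d/\kappa_2)$. By Lemma 5.1, $\mathcal G_k$ is open.

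It is also dense. Given an open set $\mathcal B$, construct the path (5.3) with $\Gamma$, $w_0$ and $\ell$ as in Lemma 5.2. Take $t=\bar t$, and a small $\kappa<1/k$ such that $m=m_0/\kappa$ is not exceptional. By Lemma 5.2, this point of $\mathcal B$ lies in $\mathcal G_k$.

By Baire's theorem, $\bigcap_k\mathcal G_k$ is a dense $G_\delta$ set. For $H_d\in\mathcal G_k$, the function $\kappa\mapsto\alpha(H_d/\kappa)$ is Lipschitz and nonconstant on $[\kappa_1,\kappa_2]$. It is therefore irrational on a set of positive measure, and $H_d\in\mathcal T_\kappa$ for these $\kappa$. □

*Remark 1* Theorem 3.1 does not say that endless wires occur for most values of $\kappa$. The intervals just constructed also contain parameters with rational slope. For these, the optimal current is one closed wire, and its number of turns is unbounded. We do not know whether, for fixed $\kappa$, the targets whose optimal current consists of finitely many closed wires are dense.

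*Remark 2* The simple connectivity of $U$ was used only in Lemma 2.4. If $K$ is linked with a conductor or with $O$, as in a transformer, $\mathcal T_\kappa$ still contains a set of positive Gaussian measure for every $\kappa$. Our proofs do not cover winding regions that carry eddy currents themselves.
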